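# Exact Softmax Sampling with a Query-Coded Multi-Index: Methods, Theory and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier with a very large label set calls for samples from the softmax distribution, obtained without scoring all $N$ classes. The MIDX sampler of Chen et al. (2025) approximates such samples by quantizing the class embeddings. If the residual logits are at most $\rho$ over a ball of queries, its KL-divergence from the softmax is at most $2\rho$, and its gradient bias is governed by $e^{2\rho}$. We show that $2\rho$ can be replaced by $O((1+\rho^2)/\log N)$ in both places, for arbitrary embeddings in any dimension, with near-linear space and query time polylogarithmic in $N$. The new sampler, QMIDX, also quantizes the query and combines precomputed partition functions through their geometric mean. One index serves all queries in the ball simultaneously. A rejection step turns the proposal into exact softmax samples after $\exp(O((1+\rho^2)/\log N))$ expected trials, which removes the gradient bias.

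We also prove two lower bounds. First, MIDX needs polynomially many codewords to match our divergence bound, however they are learned. Second, a sampler that stores $R$ tables and opens few of them must draw $\exp((1-o(1))\rho^2/(4\ln R))$ candidates. A version of QMIDX attains this exponent, including the constant.

## 1 Introduction

Language models, recommenders and extreme classifiers score a class by the inner product of a query embedding and a class embedding. The gradient of their loss contains an expectation over the softmax distribution, whose cost is linear in the number of classes. Sampled softmax estimates this expectation from a few classes, and its accuracy depends on how close the proposal is to the softmax.

The MIDX sampler (Chen et al., 2025) groups the classes into the cells of an inverted multi-index. It selects a cell using the codeword scores and then selects a class uniformly within the cell. Its guarantees all rest on one estimate: ignoring residual logits of size at most $\rho$ changes each probability by a factor of at most $e^{2\rho}$. Exact sampling therefore takes either a pass over all classes or up to $e^{2\rho}$ expected rejection trials. Adding codewords helps slowly, because halving the residuals can require exponentially many cells in the dimension.

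We keep the residuals and quantize the query as well. A code of $B$ bits is far too short to reconstruct a high-dimensional query, but it predicts each individual logit with an error of order $\rho/\sqrt B$. There are only $2^B$ codes, so the resulting partition functions can be computed in advance. A single code misjudges some classes badly. We repair this with several independent codes, taking the arithmetic mean of their sampling distributions and the geometric mean of their partition functions.

The paper makes the following contributions.

- **A smaller divergence.** With near-linear space, we replace the exponent $2\rho$ in Theorems 5 and 9 of Chen et al. by $O((1+\rho^2)/\log N)$, simultaneously for all queries (Theorem 2 and Corollary 1).
- **Exact sampling.** The same index yields exact softmax samples and unbiased gradients. For $\rho=O(\sqrt{\log N})$, the expected number of trials is constant.
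- **A separation from MIDX.** No choice of codebooks gives MIDX this guarantee in comparable time (Theorem 4).
- **A sharp tradeoff.** For samplers that open few of their $R$ tables, the optimal exponent of the number of candidates is $(1+o(1))\rho^2/(4\ln R)$ (Theorem 5 and Corollary 3).

## 2 Related Work

We review samplers for the softmax and then the search techniques used in our construction.

### 2.1 Efficient Softmax

Importance sampling for the softmax goes back to Bengio and Senécal (2008). Later proposals use kernels (Blanc and Rendle, 2018; Rawat et al., 2019), hashing (Spring and Shrivastava, 2017) or quantization (Chen et al., 2025). Bendada and Salha-Galvan (2026) correct cell weights for size and dispersion. Their sampler is asymptotically exact for Gaussian clusters and takes $O(D^2\sqrt N)$ time with balanced cells in dimension $D$.

Monath et al. (2023) combine tree-based quantization with rejection and Metropolis–Hastings steps. Zhang (2026) proves that cached rejection sampling is optimal when only an interval is known for each weight. With the intervals supplied by MIDX, its worst-case cost approaches $e^{2\rho}$ for large $N$. An improvement must therefore use more of the geometry.

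### 2.2 Maximum Inner Product Search

Mussmann et al. (2017) and Zharkov et al. (2026) reduce softmax sampling or estimation to inner product search, so their running times depend on a search oracle. Hashing-based kernel summation has unconditional guarantees (Charikar and Siminelakis, 2019; Charikar et al., 2020). These methods approximate the partition function for a query chosen independently of the index. Their cost is a fixed power of the inverse density, which is $e^{\Theta(\rho)}$ in the worst case here.

Several of our ingredients are known:

- Looking up a precomputed answer from a short query sketch is the method of Kushilevitz et al. (2000). Andoni et al. (2006) showed its space exponent to be optimal for near neighbor search with constantly many probes.
- Our two codes are the sign code of Charikar (2002) and the largest-projection estimator of Hadar and Shayevitz (2019).
- Theorem 1 adapts the Hamming-distance tables of Wu et al. (2018).
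- Liu et al. (2015) bound importance weights in graphical models with the arithmetic–geometric mean inequality.
- The use of hypercontractivity in Theorem 5 follows Andoni et al. (2017).

To our knowledge, the resulting uniform divergence bound, the exact sampling guarantee and the matching constant are new.

## 3 Preliminaries

### 3.1 Full Softmax

Let $q_1,\dots,q_N\in\mathbb R^D$ be the class embeddings and $z\in\mathbb R^D$ a query. Write

$$o_i=z^\top q_i,\qquad Z=\sum_i e^{o_i},\qquad P(i)=P(i\mid z)=e^{o_i}/Z .$$

For a label $y$, the loss $\ell=\ln Z-o_y$ has gradient $-\nabla o_y+\mathbb E_{i\sim P}\nabla o_i$. Running times count real arithmetic, elementary functions and random draws at unit cost.

### 3.2 MIDX Sampler

Two codebooks of $K$ codewords partition the classes into $J\le K^2$ nonempty cells $\Omega_j$. For $i\in\Omega_j$, write $q_i=c_j+\tilde q_i$, where $c_j$ is the vector reconstructed from the codewords, and set $\tilde o_i=z^\top\tilde q_i$. The trivial index $J=1$, $c_1=0$ is allowed.

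The MIDX proposal is $Q_{\rm midx}(i)\propto\exp(z^\top c_j)$. Chen et al. prove, in their Theorem 5 and in the proof of their Theorem 9, that

$$\mathcal D_{KL}[Q_{\rm midx}\Vert P]\le2\|\tilde o\|_\infty,\qquad d_2(P\Vert Q_{\rm midx})\le e^{2\|\tilde o\|_\infty},\tag{1}$$

where $d_2(P\Vert Q)=\sum_iP(i)^2/Q(i)$.

After rescaling queries and classes in opposite directions, we assume throughout that

$$\|\tilde q_i\|_2\le1,\qquad\|z\|_2\le\rho .$$

When the largest residual has norm one, the maximum of $\|\tilde o\|_\infty$ over these queries is exactly $\rho$. The worst-case values in (1) are thus $2\rho$ and $e^{2\rho}$.

## 4 Sampling with a Query-Coded Multi-Index

### 4.1 Query Codes

A *$(\sigma,b)$-code* is a random map from queries to a finite set of code words, together with scores $s_i(z)$ that depend on $z$ only through its code word. We require, for every fixed $z$, class $i$ and $\lambda\in\mathbb R$,

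$$\mathbb E\exp\big(\lambda(s_i(z)-z^\top\tilde q_i)\big)\le\exp\big(b|\lambda|+\sigma^2\lambda^2/2\big).\tag{2}$$

To construct codes, define unit vectors in $\mathbb R^{D+2}$ by

$$u=\Big(z/\rho,\ \sqrt{1-\|z\|^2/\rho^2},\ 0\Big),\qquad v_i=\Big(\tilde q_i,\ 0,\ \sqrt{1-\|\tilde q_i\|^2}\Big).$$

They satisfy $\rho\,u^\top v_i=\tilde o_i$. All vectors $g$ below are independent standard Gaussians.

- **Sign code.** Let $\xi=(\operatorname{sign}g_t^\top u)_{t\le B}$ and $\xi_i=(\operatorname{sign}g_t^\top v_i)_{t\le B}$. Set $s_i=\varphi(d_H(\xi,\xi_i))$, where $d_H$ is the Hamming distance and $\varphi(h)=\rho\cos(\pi h/B)$.
- **Gaussian code.** Take $B$ codebooks $\{g_{t,k}\}_{k\le\kappa}$ with $\kappa\ge2$, and encode the query by $k_t=\arg\max_k g_{t,k}^\top u$. Set $s_i=\frac{\rho}{Bm_\kappa}\sum_t g_{t,k_t}^\top v_i$. Here $m_\kappa$ is the expected maximum of $\kappa$ standard normals, so $m_\kappa^2\sim2\ln\kappa$.

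**Lemma 1.** *The sign code satisfies (2) with $\sigma^2=\pi^2\rho^2/(4B)$ and $b=\pi^2\rho/(8B)$. The Gaussian code satisfies (2) with $\sigma^2=\rho^2/(Bm_\kappa^2)$ and $b=0$.*

*Proof.* We use two standard inequalities (Boucheron et al., 2013). If $f$ is a function of $B$ independent variables and changing one variable changes $f$ by at most $c$, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2Bc^2/8}$. If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$.

Let $\vartheta$ be the angle between $u$ and $v_i$. For the sign code, $h=d_H(\xi,\xi_i)$ is binomial with parameters $B$ and $\vartheta/\pi$. Taylor's theorem gives

$$|\mathbb E\varphi(h)-\rho\cos\vartheta|\le\tfrac\rho2\operatorname{Var}(\pi h/B)\le\pi^2\rho/(8B).$$

The first inequality, with $c=\pi\rho/B$, now gives (2).

For the Gaussian code, $g_{t,k_t}^\top v_i=X\cos\vartheta+Y\sin\vartheta$, where $X$ is the maximum of $\kappa$ standard normals. The variable $Y$ is standard normal and independent of $X$, because $k_t$ depends only on components along $u$. The maximum is 1-Lipschitz, so

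$$\mathbb E\exp\big(\lambda(g_{t,k_t}^\top v_i-m_\kappa\cos\vartheta)\big)\le e^{\lambda^2/2}.$$

Rescale and multiply over the $B$ independent codebooks. ∎

### 4.2 QMIDX Sampler

The index contains $L$ independent copies of a code. Fix $\varepsilon\in(0,1]$. Given $z$, round each coordinate toward zero to a multiple of $\varepsilon/\sqrt D$. The result $\bar z$ satisfies $\|\bar z\|\le\rho$ and $\|z-\bar z\|\le\varepsilon$. Let $s_{l,i}$ be the score that copy $l$ gives class $i$ at $\bar z$. For $i\in\Omega_j$, define

$$Z_{l,j}=\sum_{i'\in\Omega_j}e^{s_{l,i'}},\qquad \mu_{l,j}(i)=\frac{e^{s_{l,i}}}{Z_{l,j}},\qquad G_j=\Big(\prod_{l=1}^LZ_{l,j}\Big)^{1/L},\qquad\mu_j=\frac1L\sum_{l=1}^L\mu_{l,j}.$$

The QMIDX proposal is

$$Q(i\mid z)=\frac{e^{z^\top c_j}G_j}{G}\,\mu_j(i),\qquad G=\sum_{j'}e^{z^\top c_{j'}}G_{j'}.\tag{3}$$

If all scores are zero, then $G_j=|\Omega_j|$, $\mu_j$ is uniform, and (3) reduces to MIDX.

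Both $Z_{l,j}$ and $\mu_{l,j}$ depend on the query only through a code word, so they can be precomputed. For the Gaussian code we store them explicitly, with alias tables, in $O(LN\kappa^B)$ space. The sign code admits a much smaller representation.

**Theorem 1.** *For one copy of the sign code and one cell $\Omega_j$, a structure of size $O(|\Omega_j|+B^22^B)$ returns $Z_{l,j}$ in $O(1)$ time and samples from $\mu_{l,j}$ in $O(B)$ time, for every query code word. Given the class code words, it is built in time proportional to its size.*

*Proof.* For $w\in\{\pm1\}^B$ and $0\le h\le t\le B$, let

$$F_t(w,h)=\sum_i\exp\varphi\big(h+d_H(w,\xi_i)\big),$$

where the sum runs over those $i\in\Omega_j$ for which $\xi_i$ agrees with $w$ in the first $t$ coordinates. Then $F_B(w,h)$ is $e^{\varphi(h)}$ times the number of classes with code word $w$, and $Z_{l,j}=F_0(\xi,0)$. Let $w^{(t)}$ be $w$ with coordinate $t$ flipped. Splitting the sum on that coordinate gives

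$$F_{t-1}(w,h)=F_t(w,h)+F_t(w^{(t)},h+1),$$

which fills the table.

To sample, start at $(w,h)=(\xi,0)$. For $t=1,\dots,B$, move to $(w^{(t)},h+1)$ with probability $F_t(w^{(t)},h+1)/F_{t-1}(w,h)$, and otherwise stay. Finally, choose a uniform class with code word $w$. Exactly one path leads to class $i$, and its probability telescopes to $e^{s_{l,i}}/Z_{l,j}$. ∎

### 4.3 Exact QMIDX Sampler

The geometric mean is chosen because the arithmetic–geometric mean inequality gives

$$G_j\,\mu_j(i)\ \ge\ \exp\Big(\frac1L\sum_{l=1}^Ls_{l,i}\Big).\tag{4}$$

The average on the right concentrates around $\tilde o_i$. Hence (4) supplies an envelope for rejection sampling that does not involve the unknown $Z$.

**Algorithm 1 (Exact QMIDX).** Input: a query $z$.

1. Compute the $L$ code words of $\bar z$ and the cell weights $e^{z^\top c_j}G_j$.
2. Draw a cell $j$ in proportion to its weight, a uniform copy $l$, and a class $i\sim\mu_{l,j}$.
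3. Return $i$ with probability $\min\{1,a_i\}$, where $a_i=\exp(\tilde o_i-b-2\varepsilon)/(G_j\mu_j(i))$. Otherwise repeat from step 2.

Steps 1 and 2 alone sample from $Q$.

### 4.4 Complexity Analysis

With the sign code, the structures added to MIDX occupy $O(L(N+JB^22^B+BD))$ words and take $O(L(NBD+JB^22^B))$ time to build. Step 1 costs $O(KD+K^2+L(J+BD))$. Each trial costs $O(LB+D)$, including the evaluation of $Q(i\mid z)$.

Table 1 uses the parameters of Corollary 1 and suppresses factors polylogarithmic in $N$ from the costs.

| Sampler | Space | Expected time for $M$ samples | KL bound |
|---|---|---|---|
| Exact MIDX | $ND$ | $ND+M$ | $0$ |
| MIDX | $N$ | $D+M$ | $2\rho$ |
| MIDX with rejection | $ND$ | $MDe^{2\rho}$ | $0$ |
| QMIDX, one copy | $N$ | $D+M$ | $O\big(\frac{1+\rho^2}{\log N}\big)$, in expectation |
| QMIDX | $ND$ | $D^2+MD$ | $O\big(\frac{1+\rho^2}{\log N}\big)$, all queries |
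| Exact QMIDX | $ND$ | $D^2+MDe^{O((1+\rho^2)/\log N)}$ | $0$ |

*Table 1: Costs and worst-case divergence bounds.*

## 5 Theoretical Analysis

We first bound the divergence, then derive the consequences for training, and finally give lower bounds. Longer proofs are in the Appendix.

### 5.1 Bias from Softmax Distribution

**Theorem 2 (main theorem).** *Fix the embeddings, the cells, a $(\sigma,b)$-code and $\varepsilon,\delta\in(0,1]$. Suppose that*

$$L\ge\max\Big\{\frac{2\sigma^2}{\varepsilon^2},\frac1\varepsilon\Big\}\Big(D\ln\Big(3+\frac{5\rho}{\varepsilon}\Big)+\ln\frac{3N}{\delta}\Big),\tag{5}$$

*and put $\gamma=\sigma^2/2+2b+4\varepsilon$. With probability at least $1-\delta$ over the index, the following hold simultaneously for all $\|z\|\le\rho$.*

*(a) $P(i)\le e^\gamma Q(i)$ for every $i$. In particular, $d_2(P\Vert Q)\le e^\gamma$ and $\mathcal D_{KL}[P\Vert Q]\le\gamma$.*

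*(b) $\mathcal D_{KL}[Q\Vert P]\le2\sigma^2+4b+7\varepsilon$.*

*(c) Algorithm 1 returns a class with law exactly $P$, after at most $e^\gamma$ trials in expectation.*

The guarantee covers queries that depend on the index or on earlier samples, as they do during training.

**Corollary 1.** *Let $D\le N$, $\rho\le\ln N$, and let $K$ be polylogarithmic in $N$. There is an index of size $\tilde O(ND)$, built in $\tilde O(ND^2)$ time from the cells, such that with probability at least $1-1/N$, for all queries,*

$$\mathcal D_{KL}[Q\Vert P]\le\frac{\frac{\pi^2}2\rho(\rho+1)+7}{B},\qquad \max_i\ln\frac{P(i)}{Q(i)}\le\gamma=\frac{\frac{\pi^2}8\rho(\rho+2)+4}{B},$$

*where $B=(1-o(1))\log_2N$. Drawing $M$ independent exact softmax samples takes $\tilde O(D^2+MDe^\gamma)$ expected time. Here $\tilde O$ hides factors polylogarithmic in $N$.*

*Proof.* Use the sign code with the largest $B$ satisfying $JB^22^B\le N$. Take $\varepsilon=1/B$ and $\delta=1/N$, so that (5) allows $L=\tilde O(D)$. Apply Lemma 1, Theorem 2 and Section 4.4. ∎

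For growing $\rho$, the exponent $\gamma$ is about $0.86\,\rho^2/\ln N$. When $1\le\rho=o(\log N)$, both bounds improve on $2\rho$ by an unbounded factor of order $(\log N)/\rho$.

A single copy already gives the same rate on average, at the cost of MIDX up to a logarithmic factor.

**Theorem 3.** *Use one copy of the sign code without rounding the query. For each fixed query,*

$$\mathbb E\,\mathcal D_{KL}[Q\Vert P]\le\frac{\pi^2\rho(\rho+1)}{2B}.$$

### 5.2 Gradient Bias and Convergence Rate

Theorem 2(a) replaces $e^{2\rho}$ by $e^\gamma$ in the $d_2$-based gradient bound of Chen et al. Exact sampling gives more.

**Corollary 2.** *Assume $\|\nabla o_i\|\le U$ and the event of Theorem 2. Let $g=-\nabla o_y+\nabla o_I$, where $I$ is the output of Algorithm 1. Then $\mathbb Eg=\nabla\ell$. If the algorithm is limited to $M$ trials and returns its last candidate when none is accepted, then*

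$$\|\mathbb Eg-\nabla\ell\|\le2U\exp(-Me^{-\gamma}).$$

*Proof.* Conditional on an acceptance, $I$ has law $P$. The probability of no acceptance in $M$ trials is at most $(1-e^{-\gamma})^M$. ∎

The index also tolerates moving embeddings. Suppose the current logits $o_i'$ satisfy $|o_i'-o_i|\le\tau$ for a known $\tau$. Multiplying $a_i$ by $e^{o_i'-o_i-\tau}\in[e^{-2\tau},1]$ gives exact samples from the current softmax in at most $e^{\gamma+2\tau}$ expected trials.

The usual analysis of unbiased stochastic gradient descent then applies (Ghadimi and Lan, 2013). For an $S$-smooth objective $\mathcal L$ and step size $\eta$, the bound $\|g\|\le2U$ gives

$$\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\mathcal L(\theta_t)-\eta\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2+2S\eta^2U^2.$$

With $\Delta=\mathcal L(\theta_0)-\inf\mathcal L$ and $\eta=\sqrt{\Delta/(2SU^2T)}$, summation yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le2U\sqrt{2S\Delta/T},$$

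with no term for sampling bias.

### 5.3 Lower Bounds

In this subsection the embeddings satisfy $\|q_i\|\le1$, so our upper bounds apply with the trivial cell.

#### 5.3.1 MIDX Proposal

**Theorem 4.** *Let $d=\lceil\max\{\rho,6\ln J\}\rceil$, let $D\ge d$, and let $N$ be a multiple of $2^d$. There are unit embeddings with the following property. For every partition into at most $J$ cells and every choice of a fixed distribution $\nu_j$ on each cell, some query with $\|z\|=\rho$ satisfies*

$$\mathcal D_{KL}\Big[\sum_jw_j\nu_j\,\Big\Vert\,P\Big]\ge\frac{\rho^2}{4d}\qquad\text{for all probability vectors }w.$$

This covers MIDX with any codebooks and any rule for the cell weights. For $1\le\rho=o(\log N)$, matching Corollary 1 in the worst case requires $K=N^{\Omega(1)}$. A sharper analysis of MIDX therefore cannot give our result.

#### 5.3.2 Table Samplers

An *$(R,L,M,H)$-table sampler* has a random seed independent of the data and works in three stages.

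1. From the seed and the embeddings, it prepares a header of $H$ bits and $R$ distributions on the classes, called tables.
2. From the seed, the header and the query, it chooses at most $L$ tables to open.
3. It makes at most $M$ fresh draws from opened tables and returns one of the drawn classes. Its decisions at this stage may be adaptive and may use full knowledge of the embeddings and the query.

The header can hold learned codebooks. Call the sampler *accurate* if, for all embeddings and queries, its output law averaged over the seed is within total variation distance $1/2$ of $P$.

**Theorem 5.** *Let $R\ge2$ and $\Lambda=\rho^2/(4\ln R)$. Suppose that $\rho\le2\ln R$, $D\ge\rho^2$, $N\ge e^{2\Lambda}$ and $H\le e^{\Lambda-17}$. Every accurate table sampler satisfies, for all $\zeta\in(0,1]$,*

$$\ln M\ \ge\ \frac{\Lambda}{1+\zeta}-\Big(1+\frac1\zeta\Big)\ln(10L)-12.$$

Taking $\zeta=1$ gives $\max\{L,M\}\ge e^{\Lambda/6-6}$. The sign code has $R=L2^B$ tables, so the order $\rho^2/\log N$ in Corollary 1 is optimal in this model among indexes with polynomially many tables. When few tables are opened, the constant is determined as well.

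**Corollary 3.** *Under the hypotheses of Theorem 5, let $\Lambda\to\infty$ with $\ln(D\ln N)=o(\Lambda)$. Among accurate samplers with $R$ tables and $\ln L=o(\Lambda)$, the optimal number of draws is*

$$M=\exp\Big((1+o(1))\frac{\rho^2}{4\ln R}\Big).$$

*QMIDX with the Gaussian code attains this value. On the event of Theorem 2, it samples exactly for every query with at most this many expected draws.*

*Proof.* For the lower bound, take $\zeta=\sqrt{\ln(10L)/\Lambda}$.

For the upper bound, take one cell, $\varepsilon=1$, $\delta=1/4$, $\kappa=\lceil\Lambda\rceil$ and

$$L=\big\lceil2D\big(D\ln(3+5\sqrt D)+\ln(12N)\big)\big\rceil,\qquad B=\Big\lfloor\frac{\ln(R/L)}{\ln\kappa}\Big\rfloor .$$

There are $L\kappa^B\le R$ tables, no header is needed, and $\ln L=o(\Lambda)$. Since $\Lambda\le\ln R$, we have $B\ln\kappa=(1-o(1))\ln R$. Eventually $\sigma^2\le\rho^2\le D$, so (5) holds, and

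$$\gamma=\frac{\rho^2}{2Bm_\kappa^2}+4=(1+o(1))\Lambda.$$

Stopping after $\lceil2e^\gamma\rceil$ trials gives total variation error at most $1/4+e^{-2}<1/2$. ∎

## 6 Conclusion

Quantizing the query reduces the divergence exponent of a multi-index sampler from $2\rho$ to $O((1+\rho^2)/\log N)$ in near-linear space, and it permits exact sampling for all queries in the ball. The order of this exponent is optimal for table samplers.

Our comparison with MIDX is a worst-case one, and the near-linear index helps only while $\rho$ is below a constant multiple of $\log N$. The sharp constant of Corollary 3 uses explicit tables of total size $NR$. Theorem 5 does not cover data structures that choose which tables to open adaptively. Closing these gaps and evaluating the sampler empirically are left for future work.

## Appendix. Proof Details

### A.1 Proofs in Section 5.1

**Proof of Theorem 2.** Write $Z_j=\sum_{i\in\Omega_j}e^{\tilde o_i}$ and $P_j(i)=e^{\tilde o_i}/Z_j$, so that $Z=\sum_je^{z^\top c_j}Z_j$. Define

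$$\Phi_{l,j}(\lambda)=\ln\sum_{i\in\Omega_j}P_j(i)\,e^{\lambda(s_{l,i}-\tilde o_i)},\qquad\bar\Phi_j=\frac1L\sum_l\Phi_{l,j}.$$

Note that $\bar\Phi_j(1)=\ln(G_j/Z_j)$.

*Step 1: grid queries.* Put $A=\rho/\varepsilon$. Rounded queries correspond to vectors $k\in\mathbb Z^D$ with $\|k\|^2\le A^2D$. Their number is at most

$$\sum_{k\in\mathbb Z^D}e^{D-\|k\|^2/A^2}\le\big(e(1+\sqrt\pi A)\big)^D\le(3+5A)^D.$$

Fix a grid query $z=\bar z$. For each class $i$, (2) and the Chernoff bound show that

$$\frac1L\sum_ls_{l,i}\ge\tilde o_i-b-\varepsilon$$

fails with probability at most $e^{-L\varepsilon^2/(2\sigma^2)}$.

For each cell $j$ and $\lambda\in\{1,2\}$, (2) and the independence of the copies give $\mathbb Ee^{L\bar\Phi_j(\lambda)}\le e^{L(b\lambda+\sigma^2\lambda^2/2)}$. By Markov's inequality,

$$\bar\Phi_j(\lambda)\le b\lambda+\sigma^2\lambda^2/2+\varepsilon$$

fails with probability at most $e^{-L\varepsilon}$.

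There are $N+2J\le3N$ such events for each grid query. By (5), all the inequalities hold together with probability at least $1-\delta$. Assume this from now on.

*Step 2: arbitrary queries.* Passing from $\bar z$ to $z$ leaves the scores unchanged and moves each $\tilde o_i$ by at most $\varepsilon$. Since

$$\Phi_{l,j}(\lambda)=\ln\sum_{i\in\Omega_j}e^{\lambda s_{l,i}+(1-\lambda)\tilde o_i}-\ln\sum_{i\in\Omega_j}e^{\tilde o_i},$$

this quantity moves by at most $\lambda\varepsilon$ for $\lambda\in\{1,2\}$. Using (4), we obtain for every query

$$G_j\mu_j(i)\ge e^{\tilde o_i-b-2\varepsilon},\tag{6}$$

$$\bar\Phi_j(1)\le b+\sigma^2/2+2\varepsilon,\qquad\bar\Phi_j(2)\le2b+2\sigma^2+3\varepsilon.\tag{7}$$

Summing (6) over $\Omega_j$ gives $\bar\Phi_j(1)\ge-b-2\varepsilon$. The ratio $G/Z$ is a weighted average of the ratios $G_j/Z_j$, so

$$e^{-b-2\varepsilon}\le G/Z\le e^{b+\sigma^2/2+2\varepsilon}.\tag{8}$$

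*Step 3: parts (a) and (c).* By (6), every $a_i$ is at most one. A trial therefore proposes and accepts class $i$ with probability

$$Q(i)a_i=\frac{e^{o_i-b-2\varepsilon}}{G}=P(i)\cdot\frac{Ze^{-b-2\varepsilon}}{G}.$$

The last factor does not depend on $i$, and by (8) it is at least $e^{-\gamma}$. This proves (c). Since $Q(i)\ge Q(i)a_i$, it also proves (a).

*Step 4: part (b).* The distribution $\mu_{l,j}$ is the exponential tilt of $P_j$ at $\lambda=1$. Convexity of $\Phi_{l,j}$ gives

$$\mathcal D_{KL}[\mu_{l,j}\Vert P_j]=\Phi_{l,j}'(1)-\Phi_{l,j}(1)\le\Phi_{l,j}(2)-2\Phi_{l,j}(1).\tag{9}$$

Also, $\ln(Q(\Omega_j)/P(\Omega_j))=\bar\Phi_j(1)+\ln(Z/G)$. The chain rule and convexity of the KL-divergence yield

$$\begin{aligned}\mathcal D_{KL}[Q\Vert P]&\le\ln\frac ZG+\sum_jQ(\Omega_j)\big(\bar\Phi_j(2)-\bar\Phi_j(1)\big)\\&\le(b+2\varepsilon)+(2b+2\sigma^2+3\varepsilon)+(b+2\varepsilon)\\&=2\sigma^2+4b+7\varepsilon.\end{aligned}$$

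This completes the proof. ∎

**Proof of Theorem 3.** With one copy, $Q(i)\propto P(i)e^{s_i-\tilde o_i}$. Put $\Phi(\lambda)=\ln\sum_iP(i)e^{\lambda(s_i-\tilde o_i)}$. As in (9), $\mathcal D_{KL}[Q\Vert P]\le\Phi(2)-2\Phi(1)$. Jensen's inequality and Lemma 1 give

$$\mathbb E\Phi(2)\le2b+2\sigma^2,\qquad\mathbb E\Phi(1)\ge\sum_iP(i)\,\mathbb E(s_i-\tilde o_i)\ge-b.$$

The expected divergence is therefore at most $2\sigma^2+4b=\pi^2\rho(\rho+1)/(2B)$. ∎

### A.2 Proofs in Section 5.3

**Proof of Theorem 4.** Use the embeddings $x/\sqrt d$ for $x\in\{\pm1\}^d$, each repeated $N/2^d$ times and padded with zeros. Consider queries $z=\rho v/\sqrt d$ with $v\in\{\pm1\}^d$. With $a=\rho/d\le1$, the logits are $a\,v^\top x$ and $Z=N\cosh^da$.

Let $m_j$ be the mean of $x$ under $\nu_j$, and put $p_j=e^{\operatorname{Ent}(\nu_j)}/N$, where $\operatorname{Ent}$ is Shannon entropy. Then $p_j\le|\Omega_j|/N$, so $\sum_jp_j\le1$. The divergence of $\nu_j$ from the uniform distribution on all classes is $\ln(1/p_j)$. The Gibbs variational inequality gives

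$$\|m_j\|^2\le\ln(1/p_j)+\ln\mathbb E_{x\text{ uniform}}\,e^{m_j^\top x}\le\ln(1/p_j)+\|m_j\|^2/2.$$

Thus $\|m_j\|^2\le2\ln(1/p_j)$. Because the cells are disjoint,

$$\mathcal D_{KL}\Big[\sum_jw_j\nu_j\Big\Vert P\Big]=d\ln\cosh a+\sum_jw_j\ln\frac{w_j}{p_je^{av^\top m_j}}\ge d\ln\cosh a-\ln\sum_jp_je^{av^\top m_j}.$$

For uniform $v$, the expectation of the last sum is at most

$$\sum_jp_je^{a^2\|m_j\|^2/2}\le\sum_jp_j^{1-a^2}\le J^{a^2}.$$

Choose $v$ for which the sum is at most $J^{a^2}$. Since $\ln\cosh a\ge a^2/2-a^4/12\ge5a^2/12$, the divergence is at least $a^2(5d/12-\ln J)\ge\rho^2/(4d)$. ∎

**Proof of Theorem 5.** For $x\in\{\pm1\}^D$, an *$\alpha$-noisy copy* of $x$ flips each coordinate independently with probability $(1-\alpha)/2$. Let $\mathcal N_\alpha f(x)$ be the expectation of $f$ at such a copy. We use the Bonami–Beckner inequality (O'Donnell, 2014): under the uniform measure, for $\alpha\in[0,1]$ and $\zeta>0$,

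$$\|\mathcal N_\alpha f\|_{1+\zeta}\le\|f\|_{1+\alpha^2\zeta}.\tag{10}$$

Set

$$\alpha=\frac{\rho}{2(1+\zeta)\ln R}\le1,\qquad\beta=\alpha\rho=\frac{2\Lambda}{1+\zeta}\in[\Lambda,2\Lambda].$$

The claim is trivial if $\beta\le12$. Otherwise let $n=\lfloor e^{\beta-11}\rfloor$. Then $e^{\beta-12}\le n\le N$ and $H\le n/128$.

*Step 1: a planted instance.* Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^D$. Split the classes into $n$ groups of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$, and give group $k$ the embedding $x_k/\sqrt D$. Choose a uniform group $I$. Let $v$ be an $\alpha$-noisy copy of $x_I$, and put $z=\rho v/\sqrt D$.

The logit of group $I$ has mean $\beta$ and variance at most $\rho^2/D\le1$. The logit $o_k$ of any other group satisfies $\mathbb Ee^{o_k}=\cosh^D(\rho/D)\le e^{1/2}$. By the Chebyshev and Markov inequalities, with probability at least $7/8$,

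$$o_I\ge\beta-4,\qquad\sum_{k\ne I}e^{o_k}\le16e^{1/2}n.$$

Group sizes differ by a factor of at most two. On this event, the other groups together have at most $32e^{-6.5}<1/20$ times the softmax mass of group $I$. The expected mass of group $I$ is therefore at least $\frac78\cdot\frac{20}{21}=\frac56$.

An accurate sampler must return a class of group $I$ with probability at least $1/3$. Fix a seed for which this holds.

*Step 2: the header.* Let $W$ be the header. Let $A_k$ be the event that the realized value of $x_k$ has conditional probability at most $2\cdot2^{-D}$ given $W$. On the complement of $A_k$, the joint law of $(W,x_k)$ exceeds twice the product of its marginals. Hence $\Pr(A_k^c)$ is at most twice the total variation distance between these two laws. By Pinsker's inequality, this is at most $\sqrt{2\mathsf I(W;x_k)}$, where $\mathsf I$ denotes mutual information.

The $x_k$ are independent, so $\sum_k\mathsf I(W;x_k)\le\operatorname{Ent}(W)\le H$. It follows that

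$$\frac1n\sum_k\Pr(A_k^c)\le\sqrt{2H/n}\le\frac18.$$

*Step 3: the tables.* Let $f_{W,c}(v)\in\{0,1\}$ indicate that table $c$ is opened, so $\sum_cf_{W,c}\le L$. Let $w_{c,k}$ be the minimum of $1$ and $M$ times the mass that table $c$ gives to group $k$. Then $\sum_kw_{c,k}\le M$.

We may generate $M$ draws from every opened table in advance and require the output to be among them. A union bound and Step 2 give

$$\frac15<\frac13-\frac18\le\sum_c\mathbb E\Big[\frac1n\sum_kw_{c,k}\,\mathbf 1_{A_k}\,\mathcal N_\alpha f_{W,c}(x_k)\Big].\tag{11}$$

Condition on $W$, and apply Hölder's inequality jointly over $k$ and the embeddings, with exponents $(1+\zeta)/\zeta$ and $1+\zeta$. Since $w_{c,k}\in[0,1]$, the first factor is at most $(M/n)^{\zeta/(1+\zeta)}$. By the definition of $A_k$, the second is at most $2\|\mathcal N_\alpha f_{W,c}\|_{1+\zeta}$.

Put $p=1+\alpha^2\zeta$. Inequality (10) and concavity give

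$$\sum_c\|\mathcal N_\alpha f_{W,c}\|_{1+\zeta}\le\sum_c\big(\mathbb E_{v\text{ uniform}}f_{W,c}(v)\big)^{1/p}\le R^{1-1/p}L^{1/p}\le R^{\alpha^2\zeta}L.$$

Thus (11) implies $1\le10LR^{\alpha^2\zeta}(M/n)^{\zeta/(1+\zeta)}$. Taking logarithms,

$$\ln M\ge\ln n-(1+\zeta)\alpha^2\ln R-(1+1/\zeta)\ln(10L).$$

Finally, $\ln n\ge\beta-12$ and $(1+\zeta)\alpha^2\ln R=\beta/2=\Lambda/(1+\zeta)$, which gives the claim. ∎

## References

- A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.
- A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.
- W. Bendada and G. Salha-Galvan. Two-level softmax sampling done right: Correcting bias from size imbalance and dispersion. arXiv:2610.10483, 2026.
- Y. Bengio and J.-S. Senécal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. *IEEE Transactions on Neural Networks*, 2008.
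- G. Blanc and S. Rendle. Adaptive sampled softmax with kernel based sampling. *ICML*, 2018.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. *FOCS*, 2020.
- M. Charikar and P. Siminelakis. Multi-resolution hashing for fast pairwise summations. *FOCS*, 2019.
- J. Chen, J. Zhang, X. Huang, Y. Yang, D. Lian, and E. Chen. Adaptive sampled softmax with inverted multi-index: Methods, theory and applications. arXiv:2501.08563, 2025.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory*, 2019.
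- E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 2000.
- Q. Liu, J. Fisher III, and A. Ihler. Probabilistic variational bounds for graphical models. *NeurIPS*, 2015.
- N. Monath, M. Zaheer, K. Allen, and A. McCallum. Improving dual-encoder training through dynamic indexes for negative mining. arXiv:2303.15311, 2023.
- S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. arXiv:1707.03372, 2017.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, and S. Kumar. Sampled softmax with random Fourier features. *NeurIPS*, 2019.
- R. Spring and A. Shrivastava. A new unbiased and efficient class of LSH-based samplers and estimators for partition function computation in log-linear models. arXiv:1703.05160, 2017.
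- X. Wu, M. Charikar, and V. Natchu. Local density estimation in high dimensions. arXiv:1809.07471, 2018.
- J. Zhang. The round complexity of exact sampling with interval weights. arXiv:2612.22215, 2026.
- S. Zharkov, K. Singal, A. Padaki, and A. Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.
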